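\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\trunc}[1]{\underline{#1}}
\newcommand{\est}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\mathsf{T}}

\title{\bf A Sharp Threshold for Learning Truncated Q-functions\\ in Linear-Quadratic Control of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable reinforcement learning for networked linear-quadratic control relies on each agent's Q-function being close to its truncation to a neighborhood. We ask whether the agent can learn that truncation, to comparable accuracy, from off-policy data collected in the same neighborhood. The answer depends on the decay rate $\rho$ of the true closed loop and the growth rate $\omega$ of the linear model fitted to the local data. If the truncation error is $\eps$ and the noise variances are unknown, the minimax error with unlimited data is of order $\eps$ for $\omega<\rho$ and of order $\eps^{\rho/(\rho+\omega)}$ for $\omega\ge\rho$. The exponent thus jumps from $1$ to $1/2$ at the threshold. If the variances are known, order $\eps$ is attainable for every $\omega$. No constant depends on the size of the network. Finally, we show that the least-squares temporal difference critic proposed for this problem attains neither rate. On a nearest-neighbor ring, its error grows exponentially with the communication radius, and one actor step turns a near-optimal controller into a destabilizing one.
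\end{abstract}

\section{INTRODUCTION}
Large networked systems can often be controlled almost optimally by agents that only see their neighbors~\cite{bamieh,shin,zhang}. Olsson, Zhang, Tegling and Li~\cite{olsson} proposed a way to learn such controllers for the linear quadratic regulator (LQR). They proved that each agent's individual Q-function decays away from that agent, so that it is close to its truncation to a $\kappa$-neighborhood. Their critic estimates the truncation by running least-squares temporal difference learning for Q-functions (LSTDQ)~\cite{lagoudakis} on local data. The data are collected once, under the initial controller, and reused for all later ones. However, the existence of a good local approximation does not imply that local data determine it. This raises the question of how accurately an agent can learn its Q-function from its own neighborhood.

For LQR, LSTDQ has been analyzed when the features represent the Q-function exactly, either with the full state~\cite{krauth} or through an exact graph decomposition~\cite{syed}. Truncated critics have been analyzed for on-policy data~\cite{qu}, and localized least-squares critics in terms of a conditioning constant of the linear system that they solve~\cite{wangdai}. These results leave open what happens when truncation and off-policy data are combined without such a conditioning hypothesis.

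For general Markov processes, off-policy temporal difference solutions can be arbitrarily poor~\cite{kolter}, and errors can be amplified geometrically in the horizon~\cite{wfk}. The closest results to ours are those of Perdomo et al.~\cite{perdomo} and Amortila, Jiang and Szepesv\'ari~\cite{amortila}. The former show that, with exact features, least-squares temporal difference learning succeeds under weaker conditions than fitted Q-iteration. The latter show that, with inexact features and aliased states, its instance-dependent approximation factor is optimal up to constants in a range of regimes. That factor can be infinite, and the lower bounds range over general finite Markov reward processes. For stable linear networks we find a different picture, in which stopped fitted Q-iteration is rate-optimal in the hard regime and LSTDQ is not.

\textbf{Contributions.} In Section~\ref{sec:main}, we determine, up to constant factors, the minimax error of a local critic as a function of the truncation error. This is our main result. In Section~\ref{sec:alg}, we identify the limit of the critic of~\cite{olsson} and analyze two alternatives. They are built from classical ingredients, which we credit there. In Section~\ref{sec:example}, we solve an example in which the error of the critic of~\cite{olsson} grows like $2^\kappa$. In the simulation in~\cite{olsson}, $\kappa=5$ performed worse than $\kappa=3$, and more samples were suggested as a remedy. We make no claim about that experiment, but the example shows that this remedy does not work in general.

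\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm and $[X;Y]$ for vertical stacking. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $\tau,\rho,\omega,\nu$ introduced below, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Preliminaries \& Problem Setup}
\subsection{Network LQR with Local Data}
We use the model of~\cite{olsson}, but allow unequal noise variances. There are $N$ agents on a graph, with dynamics and local costs
\[
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad c_i=x_i^\top[S]_{ii}x_i+u_i^\top[R]_{ii}u_i .
\]
Here $[S]_{ii}\succeq0$, $[R]_{ii}\succ0$, and the $w(t)\sim\mathcal N(0,\Sigma_w)$ are i.i.d.\ with $\Sigma_w\succ0$ diagonal. The long-run average of $\sum_ic_i$ under $u=Kx$ is $J(K)$. Let $\mathcal N_i^\kappa=\{j:\dist(i,j)<\kappa\}$, and let $\mathcal K^\kappa$ be the set of gains with $[K]_{ij}=0$ for $j\notin\mathcal N_i^\kappa$.

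Data are collected in stationarity under $u=K_0x+\eta$, where $K_0\in\mathcal K^\kappa$ is stabilizing and the $\eta(t)\sim\mathcal N(0,\sigma_\eta^2I)$ are i.i.d.\ and independent of $w$. Let $z=[x;u]$ and let $\Sigma$ be its covariance. Fix an agent $i$, and let $\Pi$ select the $p$ coordinates of $z$ that belong to $\mathcal N_i^\kappa$. To evaluate a policy $K\in\mathcal K^\kappa$, the agent observes
\[
\zeta(t)=\Pi z(t),\qquad \zeta'(t)=\Pi[I;K]\,x(t+1).
\]
That is, its neighbors report their states, their inputs, and the inputs that $K$ would choose. We write $c_i=\zeta^\top M\zeta$.

\textbf{Problem Statement.} Determine how accurately agent $i$ can recover its individual Q-function for $K$ from these observations, relative to the error of truncating that function to $\mathcal N_i^\kappa$.

\subsection{Preliminaries: Q-functions and the Local Model}
Let $\Lambda=[I;K][A\ B]$, so that $\Lambda^t=[I;K](A+BK)^{t-1}[A\ B]$ for $t\geq1$. Up to an additive constant, the individual Q-function is $z^\top H_iz$, where
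\begin{equation}\label{eq:H}
H_i=\sum_{t\ge0}(\Lambda^\top)^t\,\Pi^\top M\Pi\,\Lambda^t .
\end{equation}
Its truncation is $\trunc H_i^\kappa=\Pi^\top\Pi H_i\Pi^\top\Pi$, and we call $\|H_i-\trunc H_i^\kappa\|$ the \emph{truncation error}. For spatially exponentially decaying systems, \cite{olsson} bounds it by a quantity that decays exponentially in $\kappa$. Our results are stated in terms of the truncation error itself, so any such bound can be substituted.

\begin{assumption}\label{ass}
There are $\tau,\nu\ge1$ and $\rho>0$ such that $\|\Lambda^t\|\le\tau e^{-\rho t}$ for all $t\ge0$ and $I\preceq\Sigma\preceq\nu I$. Moreover, $\|M\|\le1$.
\end{assumption}

The bounds $\Sigma\succeq I$ and $\|M\|\le1$ only fix units. The agent does not see $\Lambda$, but it can regress $\zeta'$ on $\zeta$.

\begin{definition}[Local model]
Let $\Sigma_i=\Pi\Sigma\Pi^\top$. The \emph{local model} is $\Phi=\Pi\Lambda\Sigma\Pi^\top\Sigma_i^{-1}$, so that $\mathbb E[\zeta'\mid\zeta]=\Phi\zeta$. It has \emph{growth rate at most} $\omega\in\mathbb R$ if $\|\Phi^t\|\le\tau e^{\omega t}$ for all $t\ge0$.
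\end{definition}

\begin{remark}\label{rem:omega}
Since $\|\Phi\|\le\tau\nu$, the growth rate is always at most $\ln(\tau\nu)$. The local model is stable when $K$ is close to $K_0$. Indeed, if $\Sigma_x$ is the state covariance, then
\[
\Lambda\Sigma\Lambda^\top=[I;K](\Sigma_x-\Sigma_w)[I;K]^\top,\qquad
[I;K]^\top\Sigma^{-1}[I;K]=\Sigma_x^{-1}+\sigma_\eta^{-2}(K-K_0)^\top(K-K_0).
\]
Hence $\Phi\Sigma_i\Phi^\top\preceq\Pi\Lambda\Sigma\Lambda^\top\Pi^\top\preceq\chi^2\Sigma_i$ with $\chi^2=1-\lambda_{\min}(\Sigma_w)/\nu+\nu\|K-K_0\|^2/\sigma_\eta^2$, and so $\|\Phi^t\|\le\sqrt\nu\chi^t$. Farther from $K_0$ the local model can be unstable, because it misses feedback loops of $K$ that leave the neighborhood.
\end{remark}

\section{The Optimal Error of a Local Critic}\label{sec:main}
We study the error that remains when data are unlimited.

\begin{definition}[Local critic]
A \emph{local critic} is any rule that returns a symmetric $p\times p$ matrix $\est H$ when given the law of the whole process $(\zeta(t),\zeta'(t))_t$, the graph, and $i,\kappa,S,R,K_0,K,\sigma_\eta$. It is \emph{informed} if it is also given $\Sigma_w$.
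\end{definition}

Let $\mathcal P(\eps)$ be the class of all problems, on any graph and with any agent dimensions, that satisfy Assumption~\ref{ass}, have growth rate at most $\omega$, and have truncation error at most $\eps$. Define
\[
\mathcal E(\eps)=\inf_{\text{local critics}}\ \sup_{\mathcal P(\eps)}\ \|\Pi^\top\est H\Pi-H_i\| ,
\]
and define $\mathcal E_{\rm informed}(\eps)$ in the same way for informed critics. The proof of our main result is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\rho>0$ and $\omega\in\mathbb R$. There is $\tau_0=\tau_0(\rho,\omega)$ such that, for $\tau\ge\tau_0$, $\nu\ge4$ and all $\eps\in(0,1]$,
\[
\mathcal E(\eps)\asymp
\begin{cases}
\eps, & \omega<\rho,\\[2pt]
\eps^{\rho/(\rho+\omega)}, & \omega\ge\rho,
\end{cases}
\qquad\qquad
\mathcal E_{\rm informed}(\eps)\asymp\eps .
\]
The upper bounds hold for all $\tau,\nu\ge1$, and those on $\mathcal E$ are attained by critics that use only $\Phi$ and $M$.
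\end{theorem}

Instability of the local model is therefore harmless up to a point. For $0\le\omega<\rho$, the Bellman equation $H=M+\Phi^\top H\Phi$ of the local model may be singular, and yet $\Phi$ and $M$ determine $H_i$ to within $C\eps$. At $\omega=\rho$, a growing mode of the local model and a decaying mode of the true system can have eigenvalues whose product is one. An unobserved signal of size $\sqrt\eps$ can then change the local block of $H_i$ by order $\sqrt\eps$, while adding only order $\eps$ to the truncation error. For $\omega>\rho$ this change can be amplified further.

\begin{remark}\label{rem:scope}
The lower bounds use nearest-neighbor systems with $\kappa=2$ and noise variances in $[1,3]$. The bound $\mathcal E(\eps)\ge c\sqrt\eps$ for $\omega\ge\rho$ needs only three agents with at most two states each, so the threshold is the same for small systems. For $\omega>\rho$, the exact exponent is attained with an agent $i$ whose dimension and degree are of order $\ln(1/\eps)$. If these are bounded, we only show that the exponent is at least $\rho/(\rho+\omega)$ and at most $1/2$. The lower bounds concern a fixed neighborhood, and do not exclude doing better by observing a larger one.
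\end{remark}

\section{Algorithm Design}\label{sec:alg}
We now consider three concrete critics. Let $F=\Pi[I;K]\Sigma_w[I;K]^\top\Pi^\top$ be the covariance of the noise in $\zeta'$.

\subsection{Critic Architecture: Local LSTDQ}
The critic of~\cite{olsson} is informed. It solves the sample version of
\begin{equation}\label{eq:lstdq}
\mathbb E\Big[\zeta\zeta^\top\big(\zeta^\top H\zeta-\zeta'^\top H\zeta'+\tr(HF)-c_i\big)\Big]=0
\end{equation}
and projects the solution onto the positive semidefinite cone. Let $D=\Pi\Lambda\Sigma\Lambda^\top\Pi^\top-\Phi\Sigma_i\Phi^\top$, which is the conditional covariance that unobserved coordinates contribute to $\zeta'$. The following lemma is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
A symmetric $H$ solves \eqref{eq:lstdq} if and only if
\begin{equation}\label{eq:limit}
H=M+\Phi^\top H\Phi+\mu\Sigma_i^{-1},\qquad (p+2)\mu=\tr(HD).
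\end{equation}
If the solution is unique, the unprojected sample estimate converges to it almost surely.
\end{lemma}

That temporal difference methods evaluate a fitted linear model is known in general~\cite{parr}. The term $\mu\Sigma_i^{-1}$ appears because the correction $\tr(HF)$ ignores $D$.

\subsection{Critic Architecture: Early Stopping}
Starting from zero, $s$ rounds of fitted Q-iteration with local quadratic features and an intercept return
\[
H^{[s]}=\sum_{t=0}^{s-1}(\Phi^\top)^tM\Phi^t .
\]
Stopping a divergent iteration is a standard way to regularize an ill-posed problem~\cite{engl}. Here it gives the following bound, proved in Appendix~\ref{app:stop}.

\begin{theorem}\label{thm:stop}
Let $\omega>0$. For every problem in $\mathcal P(\eps)$ and every $s\ge0$,
\[
\|\Pi^\top H^{[s]}\Pi-H_i\|\le C\big(e^{-2\rho s}+\eps e^{2\omega s}\big).
\]
For $s=\lceil\ln(1/\eps)/(2\rho+2\omega)\rceil$, the error is at most $C\eps^{\rho/(\rho+\omega)}$.
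\end{theorem}

By Theorem~\ref{thm:main}, this rate is optimal for $\omega\ge\rho$. By Remark~\ref{rem:omega}, the error decays exponentially in $\kappa$ whenever the truncation error does and Assumption~\ref{ass} holds uniformly in $\kappa$.

\subsection{Critic Architecture: Residual Minimization}
An informed agent can form
\[
\Omega=\begin{pmatrix}\Omega_{11}&\Omega_{12}\\ \Omega_{21}&\Omega_{22}\end{pmatrix}
=\mathbb E\,[\zeta;\zeta'][\zeta;\zeta']^\top-\diag(0,F),\qquad X(H)=\diag(H-M,\,-H),
\]
and minimize a norm of $\Omega^{1/2}X(H)\Omega^{1/2}$ over symmetric $H$. For the Frobenius norm this amounts to the linear equation
\begin{equation}\label{eq:normal}
\Omega_{11}(H-M)\Omega_{11}-\Omega_{12}H\Omega_{21}-\Omega_{21}(H-M)\Omega_{12}+\Omega_{22}H\Omega_{22}=0 .
\end{equation}
This is Bellman residual minimization~\cite{baird}, whose approximation guarantee is well known~\cite{scherrer}, combined with the classical correction for noise of known covariance~\cite{fuller}. What matters here is that the local matrix $\Omega$ determines the norm of the \emph{global} residual. The proof is in Appendix~\ref{app:res}.

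\begin{theorem}\label{thm:res}
Let Assumption~\ref{ass} hold, and let $\|\cdot\|_\bullet$ be the induced or the Frobenius norm. Every minimizer $H^\circ$ of $\|\Omega^{1/2}X(H)\Omega^{1/2}\|_\bullet$ satisfies
\[
\|\Pi^\top H^\circ\Pi-H_i\|_\bullet\le\frac{\nu\tau^2(1+\tau^2)}{1-e^{-2\rho}}\,\|H_i-\trunc H_i^\kappa\|_\bullet .
\]
Suppose also that $\Lambda_0=[I;K_0][A\ B]$ satisfies $\|\Lambda_0^t\|\le\tau e^{-\rho t}$. For fixed $K$, let $\est H$ solve \eqref{eq:normal} with the expectation in $\Omega$ replaced by an average over $T_c$ consecutive samples. If $\xi>0$ and $T_c\ge C(p+\xi)$, then with probability at least $1-2e^{-\xi}$ the solution exists, is unique, and satisfies
\[
\|\Pi^\top\est H\Pi-H_i\|_F\le C\|H_i-\trunc H_i^\kappa\|_F+C\|M\|_F\sqrt{(p+\xi)/T_c}.
\]
Here $C$ depends only on $\tau,\rho,\nu$ and $\|K\|$.
\end{theorem}

This critic uses the same data and prior knowledge as local LSTDQ. Its sample size is linear in $p$, although it estimates $p(p+1)/2$ parameters.

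\section{An Exactly Solvable Example}\label{sec:example}
In Algorithm~3 of~\cite{olsson}, the agents add up their projected LSTDQ estimates to obtain a matrix $\est{\mathbf H}$. They then update the entries of $K$ allowed by $\mathcal K^\kappa$ according to
\begin{equation}\label{eq:actor}
K\leftarrow K-2\alpha\big(\est{\mathbf H}_{ux}+\est{\mathbf H}_{uu}K\big)\Sigma_K ,
\end{equation}
where $\Sigma_K$ is the state covariance under $u=Kx$. We run this algorithm with all sample averages replaced by stationary expectations.

Place $N\ge4\kappa$ agents on a ring, and let $(\sh y)_j=y_{j+1}$. Agent $j$ has state $(v_j,y_j)\in\mathbb R^3\times\mathbb R^3$ and input $u_j=(u_j^1,u_j^2,u_j^3)$. Let $\Sigma_w=I$, $\delta\in(0,1]$ and
\begin{gather*}
v(t+1)=Wy(t)+w_v(t),\qquad y(t+1)=u(t)+w_y(t),\\
c_j=\|y_j-v_j\|^2+\delta\big(\|u_j\|^2+(u_j^1+u_j^3)^2\big).
\end{gather*}
With coordinates grouped by component, $W=\diag(W_1,W_2)$, where
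\[
W_1=\begin{pmatrix}\lambda I&\lambda\sh\\ aI-\lambda\sh^{-1}&a\sh-\lambda I\end{pmatrix},\qquad W_2=kI+b\sh,\qquad
\lambda=\tfrac54,\quad a=k=\tfrac34,\quad b=\tfrac16 .
\]
All interactions are between nearest neighbors, and $A^2=0$. The proof of the next result is in Appendix~\ref{app:example}.

\begin{theorem}\label{thm:example}
Let $K_0=0$ and $\alpha=1/2$, and fix any $\sigma_\eta>0$. There are $C=C(\sigma_\eta)$ and $\kappa_0=\kappa_0(\sigma_\eta,\delta)$ such that the following hold for all $\kappa\ge\kappa_0$ and $N\geq4\kappa$.
\begin{enumerate}
\item The first iterate is $K_1=[0\ W]$, and $J(K_1)\le(1+C\delta)\inf_KJ(K)$, where the infimum is over all centralized gains.
\item For $K_1$, we have $\|\Lambda^t\|\le C(11/12)^t$, and the truncation error is at most $C(11/12)^{2\kappa}$.
\item For $K_1$, equation \eqref{eq:lstdq} has a unique solution. Its error is at least $\delta2^\kappa$, both before and after projection.
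\item For the second iterate, the spectral radius of $A+BK_2$ is at least $\delta2^{\kappa-1}$.
\end{enumerate}
\end{theorem}

Cutting $W_1$ at the edge of the neighborhood exposes an unstable eigenvalue $\lambda$. The critic then evaluates the resolvent of the truncated $W_2$ at $1/\lambda$. That resolvent is exponentially large, as is typical for nonnormal Toeplitz matrices~\cite{trefethen}, and the net growth per hop is $ab/(1-\lambda k)=2$. Since the equations for $K_0$ and $K_1$ are nonsingular, the first two iterates depend continuously on the sample moments. Hence, for fixed large $\kappa$ and $N$, the sampled algorithm also destabilizes the network, with probability tending to one as the trajectories grow.

\section{Conclusions and Future Work}
A small truncation error does not by itself make a Q-function locally learnable to the same accuracy. With unknown noise variances, it does so in the worst case exactly when the local model grows more slowly than the true closed loop decays. With known variances it always does, although local LSTDQ can still fail badly.

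Three questions remain. The first is the exact exponent for agents of bounded dimension and degree (Remark~\ref{rem:scope}). The second is an efficient uninformed critic with error $C\eps$ for $0\le\omega<\rho$, where our proof selects a consistent model. The third is convergence of the full actor-critic iteration with the critics of Section~\ref{sec:alg}, which we have not addressed.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Auxiliary lemma: A factorization of the individual Q-function}
Let $Z$ be the right shift on $\ell^2(\mathbb N;\mathbb R^p)$, and let $\iota$ embed $\mathbb R^p$ as the entry with index zero, so that $\iota\iota^\top+ZZ^\top=I$. Define the operator
\[
O=\big[\Pi^\top M^{1/2},\ \Lambda^\top\Pi^\top M^{1/2},\ (\Lambda^\top)^2\Pi^\top M^{1/2},\ \dots\big].
\]
Then $H_i=OO^\top$, $OZ=\Lambda^\top O$ and $\|O\|\le C$. Let $\Gamma=\Sigma_i^{-1}\Pi\Sigma$. It satisfies $\Gamma\Pi^\top=I$, $\|\Gamma\|\le\nu$ and $\Phi^\top=\Gamma\Lambda^\top\Pi^\top$.

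\begin{lemma}\label{lem:aux}
For a problem in $\mathcal P(\eps)$, let $U=\Gamma O$ and $E=UZ-\Phi^\top U$. Then $U\iota=M^{1/2}$ and
\begin{align}
\|E\|+\|O-\Pi^\top U\|&\le C\sqrt\eps,\label{eq:half}\\
\|EO^\top\|+\|EU^\top\|+\|H_i-\Pi^\top UU^\top\Pi\|&\le C\eps.\label{eq:full}
\end{align}
\end{lemma}
\begin{proof}
The first claim follows from $\Gamma\Pi^\top=I$. Let $\Pi_\perp=I-\Pi^\top\Pi$. Since $\Pi_\perp\trunc H_i^\kappa=0$, we have $\|\Pi_\perp H_i\|\le\eps$ and $\|\Pi_\perp O\|^2=\|\Pi_\perp H_i\Pi_\perp\|\le\eps$. The matrix $\Psi=I-\Pi^\top\Gamma$ satisfies $\Psi\Pi^\top=0$, so $\Psi=\Psi\Pi_\perp$. Thus $\|\Psi O\|\le C\sqrt\eps$ and $\|\Psi H_i\|\le C\eps$. The bounds now follow from $EU^\top=EO^\top\Gamma^\top$ and
\[
O-\Pi^\top U=\Psi O,\qquad E=\Gamma\Lambda^\top\Psi O,\qquad
H_i-\Pi^\top UU^\top\Pi=\Psi H_i+\Pi^\top\Gamma H_i\Psi^\top.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
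Given $\zeta$, the vector $\zeta'$ has mean $\Phi\zeta$ and covariance $D+F$. Put $Y=H-M-\Phi^\top H\Phi$. By the Gaussian fourth moment formula, the left side of \eqref{eq:lstdq} equals
\[
\mathbb E\big[\zeta\zeta^\top(\zeta^\top Y\zeta-\tr(HD))\big]=2\Sigma_iY\Sigma_i+\big(\tr(\Sigma_iY)-\tr(HD)\big)\Sigma_i .
\]
This vanishes exactly when $Y=\mu\Sigma_i^{-1}$ with $2\mu+p\mu=\tr(HD)$. If the solution is unique, the square linear system \eqref{eq:lstdq} is nonsingular. Its sample coefficients converge by the ergodic theorem, and hence so does its solution. \qed

\subsection{Proof of Theorem~\ref{thm:stop}}\label{app:stop}
Let $G=UU^\top$. Inserting $I=\iota\iota^\top+ZZ^\top$ gives
\[
G=M+(\Phi^\top U+E)(\Phi^\top U+E)^\top .
\]
Lemma~\ref{lem:aux} therefore yields $\|G-M-\Phi^\top G\Phi\|\le C\eps$. Iterating $s$ times,
\[
\|G-H^{[s]}\|\le\|(\Phi^\top)^sU\|^2+C\eps e^{2\omega s}.
\]
Iterating $UZ=\Phi^\top U+E$ and using $UZ^s=\Gamma(\Lambda^\top)^sO$, we also get
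\[
(\Phi^\top)^sU=\Gamma(\Lambda^\top)^sO-\sum_{t=0}^{s-1}(\Phi^\top)^{s-1-t}EZ^t .
\]
Its norm is at most $C(e^{-\rho s}+\sqrt\eps\,e^{\omega s})$. Together with \eqref{eq:full}, this proves the bound. The stated $s$ balances its two terms. \qed

\subsection{Proof of Theorem~\ref{thm:res}}\label{app:res}
Let $\mathcal L(Y)=Y-\Lambda^\top Y\Lambda$ and $\beta=\tau^2/(1-e^{-2\rho})$. In both norms, $\|\mathcal L\|\le1+\tau^2$ and $\|\mathcal L^{-1}\|\le\beta$. With $\mathcal G=[\Pi;\Pi\Lambda]$, independence of $w(t)$ and $z(t)$, together with \eqref{eq:H}, gives
\[
\Omega=\mathcal G\Sigma\mathcal G^\top,\qquad \mathcal G^\top X(H)\mathcal G=\mathcal L(\Pi^\top H\Pi-H_i).
\]
The symmetric matrices $\Omega^{1/2}X\Omega^{1/2}$ and $\Sigma^{1/2}\mathcal G^\top X\mathcal G\Sigma^{1/2}$ both have the nonzero eigenvalues of $X\Omega$. Hence
\begin{equation}\label{eq:equiv}
\beta^{-1}\|\Pi^\top H\Pi-H_i\|_\bullet\le\|\Omega^{1/2}X(H)\Omega^{1/2}\|_\bullet\le\nu(1+\tau^2)\|\Pi^\top H\Pi-H_i\|_\bullet .
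\end{equation}
Comparing $H^\circ$ with $\Pi H_i\Pi^\top$ proves the first claim.

For the second claim, let $\est\Omega$ be the sample version of $\Omega$. The lag-$t$ covariance of $z$ is $\Lambda_0^t\Sigma$, so the stacked vector $(z(1),\dots,z(T_c+1))$ has a covariance of norm at most $2\tau\nu/(1-e^{-\rho})$. For a unit vector $e$, the Gaussian vector $f=(e^\top[\zeta(t);\zeta'(t)])_{t\le T_c}$ therefore has a covariance of norm at most $C$. The inequality of Laurent and Massart~\cite[Lemma~1]{laurent} gives, for $\xi'>0$,
\[
\Pr\Big(\big|\|f\|^2-\mathbb E\|f\|^2\big|>2C\big(\sqrt{T_c\xi'}+\xi'\big)\Big)\le2e^{-\xi'} .
\]
The unit sphere in $\mathbb R^{2p}$ has a $1/4$-net with at most $9^{2p}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Taking $\xi'=\xi+2p\ln9$, we obtain, with probability at least $1-2e^{-\xi}$,
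\[
d:=\|\est\Omega-\Omega\|\le C\sqrt{(p+\xi)/T_c}.
\]

Let $\mathcal J(H)=\diag(H,-H)$. Equation \eqref{eq:normal} reads $\mathcal J^*(\Omega X(H)\Omega)=0$. Its linear part $\mathcal A(H)=\mathcal J^*(\Omega\mathcal J(H)\Omega)$ is self-adjoint, and $\mathcal A\succeq\beta^{-2}I$ by \eqref{eq:equiv} with $M=0$. As $\|\Omega\|\le C$, the sample version satisfies $\|\est{\mathcal A}-\mathcal A\|\le Cd\le\beta^{-2}/2$ for the stated $T_c$. For the Frobenius minimizer $H^\circ$,
\[
\est{\mathcal A}(\est H-H^\circ)=\mathcal J^*\big(\Omega X(H^\circ)\Omega-\est\Omega X(H^\circ)\est\Omega\big),
\]
so $\|\est H-H^\circ\|_F\le Cd\|X(H^\circ)\|_F$. Finally, $\|H_i-\trunc H_i^\kappa\|_F\le\|H_i\|_F\le\beta\|M\|_F$ and the first claim give $\|X(H^\circ)\|_F\le C\|M\|_F$. \qed

\subsection{Proof of the main result: Theorem~\ref{thm:main}}\label{app:main}
Theorem~\ref{thm:res} gives the informed upper bound, and Theorem~\ref{thm:stop} gives the upper bound for $\omega\ge\rho$.

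\medskip\noindent\emph{Step 1: The upper bound for $\omega<\rho$.}
The critic selects any problem in $\mathcal P(\eps)$ with the observed $\Phi$ and $M$, and returns the matrix $UU^\top$ of that problem. By \eqref{eq:full}, it suffices to show that two problems, labeled $+$ and $-$, with the same $\Phi$ and $M$ satisfy $\|U_+U_+^\top-U_-U_-^\top\|\le C\eps$.

Let $\Delta=U_+-U_-$ and $Y_\pm=\Delta O_\pm^\top$. Since $\Delta\iota=0$,
\[
\Delta=\Delta ZZ^\top=(\Phi^\top\Delta+E_+-E_-)Z^\top .
\]
Multiplying by $O_\pm^\top$ and using $Z^\top O_\pm^\top=O_\pm^\top\Lambda_\pm$ gives
\[
Y_\pm=\Phi^\top Y_\pm\Lambda_\pm+(E_+-E_-)O_\pm^\top\Lambda_\pm .
\]
Because $\omega<\rho$, we have $\sum_t\|\Phi^t\|\|\Lambda_\pm^t\|\le C$. Hence $\|Y_\pm\|\le C\|(E_+-E_-)O_\pm^\top\|$. Now $\|E_+O_+^\top\|\le C\eps$, and
\[
E_-O_+^\top=E_-U_-^\top\Pi_++E_-\Delta^\top\Pi_++E_-(O_+-\Pi_+^\top U_+)^\top
\]
has norm at most $C(\eps+\sqrt\eps\|\Delta\|)$ by Lemma~\ref{lem:aux}. The same bounds hold with the labels exchanged, so
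\[
\|Y_\pm\|\le C(\eps+\sqrt\eps\,\|\Delta\|).
\]
Since $\Delta\Delta^\top=Y_+\Gamma_+^\top-Y_-\Gamma_-^\top$, it follows that $\|\Delta\|^2\le C(\eps+\sqrt\eps\|\Delta\|)$. Thus $\|\Delta\|\le C\sqrt\eps$ and $\|Y_\pm\|\le C\eps$. The claim follows from
\[
U_+U_+^\top-U_-U_-^\top=\Delta U_+^\top+U_-\Delta^\top=Y_+\Gamma_+^\top+\Gamma_-Y_-^\top .
\]

\medskip\noindent\emph{Step 2: Two networks with the same local data.}
The graph consists of agent $i$, a path of agents $0,\dots,n$ that are all adjacent to $i$, and agents $0',\dots,n'$. Agent $j'$ is adjacent to $j$ and, if $j<n$, to $j+1$. Take $\kappa=2$, so that exactly the primed agents are unobserved. Let $A=0$, $K_0=0$, $\sigma_\eta=1$, $S=0$ and $R=I$.

Agent $j'$ has a scalar input $h_j$ and a scalar state that is pure noise. Agent $i$ has $n+1$ states and inputs, with $x_i(t+1)=u_i(t)+w_i(t)$. These noises have variance $2$. Agent $j$ has two states $x_j=(x_j^1,x_j^2)$ and two inputs. In the network labeled $\pm$, it obeys
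\[
x_j(t+1)=u_j(t)+b_jh_j(t)+w_j(t),\qquad
b_j=\begin{pmatrix}\mp\beta_j\\1\end{pmatrix},\qquad
\operatorname{Cov}w_j=\begin{pmatrix}2&\pm\beta_j\\ \pm\beta_j&2\end{pmatrix},
\]
where $\beta_j\in[0,1]$ is chosen below. After rotating each $x_j$ by $45^\circ$, which changes no norm, $\Sigma_w$ is diagonal in both networks, with entries in $[1,3]$.

While data are collected, $b_jh_j+w_j$ is white Gaussian noise with covariance $\diag(2+\beta_j^2,3)$. It is independent across $j$ and of the observed inputs. Thus $I\preceq\Sigma\preceq4I$, and the law of the process $\zeta$ does not depend on the sign. In all policies $K$ below, the observed inputs are functions of the observed states, given by a matrix $K_{\rm loc}$, and $K$ does not depend on the sign. Hence an uninformed critic returns the same matrix for both networks. Moreover,
\[
\Phi^t=[I;K_{\rm loc}]K_{\rm loc}^{t-1}[0\ I]\quad(t\geq1),\qquad H_i=\Pi^\top M\Pi+[0\ B]^\top P[0\ B],
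\]
where $P$ is the matrix of agent $i$'s value function. In each case $P$ will be block diagonal, with nonzero blocks $P_0,\dots,P_n$ only on the path. The $(u_j,u_j)$ block of $H_i$ is then $P_j$. Truncation removes only the blocks $P_jb_j$, their transposes, and $b_j^\top P_jb_j$. Consequently,
\begin{equation}\label{eq:leak}
\|H_i-\trunc H_i^\kappa\|\le3\max_j\|P_jb_j\| .
\end{equation}
From now on, let $q=e^{-\rho}$ and $a_0=q^2\eps/3$.

\medskip\noindent\emph{Step 3: The lower bound $c\eps$.}
Take $n=0$ and $\beta_0=a_0$, with the policy $u_i=x_0^1$ and all other inputs zero. Then $\Lambda^3=0$, $\Phi^3=0$, $P_0=\diag(1,0)$ and $P_0b_0=(\mp a_0,0)^\top$. The problem lies in $\mathcal P(\eps)$ if $\tau_0$ is large enough. Since $H_i$ has an entry of size $a_0$ outside the local block, every local critic, informed or not, has error at least $a_0$.

\medskip\noindent\emph{Step 4: The lower bound $c\sqrt\eps$ for $\omega\ge\rho$.}
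Take $n=0$ and $\beta_0=\sqrt{a_0}$, with the policy
\[
u_i=\sqrt{1-q^2}\,x_0^1,\qquad u_0=\diag(q,1/q)\,x_0,\qquad h_0=-x_0^2/q .
\]
The closed-loop matrix of agent $0$ is $L_0=\left(\begin{smallmatrix}q&\pm\beta_0/q\\0&0\end{smallmatrix}\right)$, and $L_0^t=q^{t-1}L_0$. Hence $\|\Lambda^t\|\le\tau_0q^t$ and $\|\Phi^t\|\le\tau_0q^{-t}\le\tau_0e^{\omega t}$ for $\tau_0$ large enough. The equation $P_0=\diag(1-q^2,0)+L_0^\top P_0L_0$ gives
\[
P_0=\begin{pmatrix}1&\pm\beta_0\\ \pm\beta_0&\beta_0^2/q^2\end{pmatrix},\qquad
P_0b_0=\begin{pmatrix}0\\ a_0(q^{-2}-1)\end{pmatrix}.
\]
By \eqref{eq:leak}, both problems lie in $\mathcal P(\eps)$. One entry of $H_i$ differs between them by $2\sqrt{a_0}$, so the critic has error at least $\sqrt{a_0}$ on one of them. This settles the case $\omega=\rho$.

\medskip\noindent\emph{Step 5: The lower bound for $\omega>\rho$.}
Let $g=e^\omega$ and $a_j=a_0(gq)^j$, and note that $gq>1$. Let $\ell\geq0$ be the largest integer with $a_\ell\le\sqrt{a_0}$, and let $\ell'\geq0$ be the largest integer with $a_\ell(g/q)^{\ell'}\le1$. Put $n=\ell+\ell'$ and
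\[
\pi_j=q^{2\max(j-\ell,0)},\qquad \beta_j=a_j/\pi_j,\qquad
s_j=\begin{cases}1,&j=0,\\ \sqrt{1-q^2},&1\le j\le\ell,\\ 0,&j>\ell.\end{cases}
\]
Then $\beta_j\le1$ for $j\le n$, $\beta_n>q/g$, and $\pi_{j+1}=q^2\pi_j+s_{j+1}^2$. The policy is
\[
u_i=(s_jx_j^1)_{j=0}^n,\qquad u_j=\diag(q,g)\,x_{j+1},\qquad h_j=-g\,x_{j+1}^2\qquad(j<n),
\]
with $u_n=0$ and $h_n=0$. On the path, $K_{\rm loc}$ is a block shift of norm at most $g$. The closed loop on the path is a block shift with blocks
\[
L_j=\begin{pmatrix}q&\pm g\beta_j\\0&0\end{pmatrix},
\]
and a product of $t$ consecutive blocks has norm at most $q^{t-1}(q+g)$. The gain of agent $i$ has norm one, and no state off the path feeds back. Hence $\|\Lambda^t\|\le\tau_0q^t$ and $\|\Phi^t\|\le\tau_0g^t$, with $\tau_0$ depending only on $q$ and $g$.

The value function satisfies $P_0=\diag(1,0)$ and $P_{j+1}=L_j^\top P_jL_j+\diag(s_{j+1}^2,0)$. By induction, for $j\ge1$,
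\[
P_j=\begin{pmatrix}\pi_j&\pm a_j\\ \pm a_j&a_j^2/(q^2\pi_{j-1})\end{pmatrix},\qquad
P_jb_j=a_j^2\Big(\frac1{q^2\pi_{j-1}}-\frac1{\pi_j}\Big)\begin{pmatrix}0\\1\end{pmatrix}.
\]
Thus $\|P_jb_j\|$ equals $a_0$ for $j=0$, is at most $a_0q^{-2}$ for $1\le j\le\ell$, and vanishes for $j>\ell$. By \eqref{eq:leak}, both problems lie in $\mathcal P(\eps)$.

One entry of $H_i$ differs between them by $2a_n$, so the critic has error at least $a_n$ on one of them. With $\theta=\rho/(\rho+\omega)$ we have $q=(q/g)^\theta$, and therefore
\[
a_n=\beta_nq^{2\ell'}\ge\frac qg\Big(\frac qg\Big)^{2\theta\ell'}\ge\frac qg\,a_\ell^{2\theta}\ge\frac qg\Big(\frac{\sqrt{a_0}}{gq}\Big)^{2\theta}=c\,\eps^\theta .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}
Here $O(\cdot)$ denotes a bound with a constant depending only on $\sigma_\eta$. By symmetry, consider agent $0$, whose neighborhood is $\{-r,\dots,r\}$ with $r=\kappa-1$. A bar denotes the principal submatrix on this neighborhood, and $e_j^l$ is the unit vector for component $l$ of agent $j$. Call a matrix \emph{split} if it does not couple components $1,2$ with component $3$.

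\medskip\noindent\emph{Step 1: The true closed loop.}
We have $W_1=V_1V_2$ with $V_1=[\lambda I;\,aI-\lambda\sh^{-1}]$ and $V_2=[I\ \ \sh]$, while $V_2V_1=a\sh$. Also $\|W_2\|\le11/12$. Hence $\|W^t\|=O((11/12)^t)$. For $K=[0\ W]$, the matrix $\Lambda$ maps $(v,y,u)$ to $(Wy,u,Wu)$, so it obeys the same bound and couples only nearest neighbors. The terms of \eqref{eq:H} with $t<\kappa$ are thus unaffected by truncation, which gives the bounds in claim 2.

Fresh noise forces $\mathbb E\|y_j-v_j\|^2\ge6$ under any gain. The gain $[0\ W]$ attains equality and has input cost $O(\delta)$ per agent. This gives the cost bound in claim 1.

\medskip\noindent\emph{Step 2: The critic's equations.}
In the data, $v(t)$, $y(t)$ and $u(t)$ are independent. With $\sigma_y^2=1+\sigma_\eta^2$, we have $\Sigma_i=\diag(\Sigma_v,\sigma_y^2I,\sigma_\eta^2I)$, where $\Sigma_v\succeq I$ is split. For $K=[0\ W]$,
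\[
\Phi(v,y,u)=(\bar Wy,\,u,\,\bar Wu),\qquad D=\diag(\sigma_y^2D_0,\,0,\,\sigma_\eta^2D_0),
\]
where $D_0=\overline{WW^\top}-\bar W\bar W^\top$ is split, bounded, and supported on agents $\pm r$. For $K=0$, the last component of $\Phi$ and the last block of $D$ are zero.

Let $I_0$ project onto the three components of agent $0$, and let $\Theta=I_0+(e_0^1+e_0^3)(e_0^1+e_0^3)^\top$. For both policies, \eqref{eq:limit} gives
\[
H_{vv}=I_0+\mu\Sigma_v^{-1},\quad H_{vy}=-I_0,\quad H_{vu}=0,\quad
H_{yy}=I_0+\mu\sigma_y^{-2}I+\bar W^\top H_{vv}\bar W,\quad H_{yu}=-\bar W^\top I_0 .
\]

For $K=0$, the remaining equations are $H_{uu}=\delta\Theta+\mu\sigma_\eta^{-2}I+H_{yy}$ and $(p+2)\mu=\mu\sigma_y^2\tr(\Sigma_v^{-1}D_0)$. Since $p=9(2r+1)$ and the trace is $O(1)$, we get $\mu=0$ for large $r$. The solution is then the exact $H_i$, which projection leaves unchanged. Summing over agents gives $\est{\mathbf H}_{ux}=[0\ \ {-W}]$. Under $u=0$, the vector $y$ has covariance $I$ and is independent of $v$. So \eqref{eq:actor} yields $K_1=[0\ W]$, which completes claims 1 and 2.

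For $K=K_1$, put $X=H_{uu}-I_0$. The $(u,u)$ block of \eqref{eq:limit} becomes
\begin{equation}\label{eq:X}
X=\delta\Theta+\mu\Xi+\bar W^\top X\bar W,\qquad \Xi=(\sigma_\eta^{-2}+\sigma_y^{-2})I+\bar W^\top\Sigma_v^{-1}\bar W .
\end{equation}
The matrix $\Xi$ is split and bounded. Partition $X$ into blocks $X_{11},X_{12},X_{22}$ in the same way as $W$.

\medskip\noindent\emph{Step 3: The diagonal blocks are bounded.}
Write $\bar W_1=\tilde V_1\tilde V_2$, where the rows of $V_1$ and the columns of $V_2$ are restricted to the neighborhood. Direct calculation gives
\begin{equation}\label{eq:cut}
(\tilde V_2\tilde V_1f)_j=\begin{cases}af_{-r}-\lambda f_{-r-1},&j=-r-1,\\ af_{j+1},&-r\le j<r,\\ \lambda f_r,&j=r,\end{cases}
\end{equation}
and zero for all other $j$. This matrix is block triangular, with diagonal blocks $-\lambda$, a nilpotent shift times $a$, $\lambda$, and $0$. Together with
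\[
(sI-\bar W_1)^{-1}=s^{-1}\big(I+\tilde V_1(sI-\tilde V_2\tilde V_1)^{-1}\tilde V_2\big),
\]
this shows that the spectrum of $\bar W_1$ lies in $\{0,\pm\lambda\}$. It also shows that the resolvent is bounded, uniformly in $r$, on compact subsets of $\{|s|>a\}\setminus\{\pm\lambda\}$.

Since $a\lambda<1<\lambda$, we can choose a closed disc about $0$ of radius slightly larger than $a$, and small closed discs about $\pm\lambda$, such that $ss'\ne1$ for all $s,s'$ in their union. Integrating over their boundaries, the unique solution of $Y=Y_0+\bar W_1^\top Y\bar W_1$ is
\[
Y=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{(sI-\bar W_1^\top)^{-1}\,Y_0\,(s'I-\bar W_1)^{-1}}{1-ss'}\,ds\,ds' ,
\]
so $\|Y\|=O(\|Y_0\|)$. The same bound holds for $\bar W_2$, whose norm is at most $11/12$.

Hence $X_{11}$ and $X_{22}$ are affine in $\mu$ with bounded coefficients. As $D_0$ is split, $\tr(HD)$ does not involve $X_{12}$, and it is also affine in $\mu$ with bounded coefficients. For large $r$, the equation $(p+2)\mu=\tr(HD)$ therefore has a unique solution, and $\mu=O(1/r)$. All blocks of $H$ other than $X_{12}$ and its transpose are then $O(1)$.

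\medskip\noindent\emph{Step 4: The cross block grows.}
The spectral radii of $\bar W_1$ and $\bar W_2$ have product $\lambda k=15/16<1$. So \eqref{eq:X} determines $X_{12}$ uniquely, as
\[
X_{12}=\delta\sum_{t\ge0}(\bar W_1^\top)^te_0^1\,(e_0^3)^\top\bar W_2^t .
\]
Let $f_j=e_j^1+e_{j+1}^2$ for $0\le j<r$, and let $f_r=e_r^1$. These are the transposed rows of $\tilde V_2$. We have $\bar W_1^\top e_0^1=\lambda f_0$ and, by \eqref{eq:cut}, $\bar W_1^\top f_j=af_{j+1}$ for $j<r$ and $\bar W_1^\top f_r=\lambda f_r$. The terms with $t\le r$ thus sum to $O(1)$. The remaining terms sum to
\[
\delta\Big(\frac a\lambda\Big)^re_r^1(e_0^3)^\top\sum_{t>r}(\lambda\bar W_2)^t=\delta\Big(\frac a\lambda\Big)^re_r^1(e_0^3)^\top(I-\lambda\bar W_2)^{-1}+O(a^r).
\]
Entry $j$ of $(e_0^3)^\top(I-\lambda\bar W_2)^{-1}$ is $(\lambda b)^j/(1-\lambda k)^{j+1}=16(10/3)^j$ for $0\le j\le r$, and zero for $j<0$. Since $a/\lambda=3/5$, we obtain
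\[
X_{12}=\delta2^{\kappa+3}\,e\,h^\top+O(1),\qquad e=e_r^1,\qquad h=\sum_{j=0}^r(3/10)^{r-j}e_j^3 .
\]

So $H$ equals $\delta2^{\kappa+3}(eh^\top+he^\top)$, placed in the $(u,u)$ block, plus a remainder of Frobenius norm $O(\sqrt\kappa)$. Projection onto the positive semidefinite cone is nonexpansive in that norm. As $e\perp h$, the projected estimate is $\delta2^{\kappa+3}Q$ plus a remainder of Frobenius norm $O(\sqrt\kappa)$, where
\[
Q=\frac{(\|h\|e+h)(\|h\|e+h)^\top}{2\|h\|}.
\]
Both leading matrices have norm $\delta2^{\kappa+3}\|h\|\ge\delta2^{\kappa+3}$, while $\|H_i\|=O(1)$. This proves claim 3.

\medskip\noindent\emph{Step 5: The second iterate.}
Under $K_1$, the covariance of $y$ is the split matrix $\Sigma_y=\sum_tW^t(W^\top)^t$. The third-component block of $W\Sigma_y$ has nonnegative entries, so $h^\top W\Sigma_yh\ge0$. Using $V_2V_2^\top=2I$, its other diagonal block is
\[
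W_1+\frac{2a}{1-a^2}V_1\sh V_1^\top,
\]
which gives $e^\top W\Sigma_ye=\lambda$. Therefore $\tr(QW\Sigma_y)\ge\lambda\|h\|/2\ge5/8$.

The trace of $A+BK_2$ is the trace of the block of $K_2$ that maps $y$ to $u$, and restricting the update to $\mathcal K^\kappa$ does not change it. Each agent's remainder has rank $O(\kappa)$ and Frobenius norm $O(\sqrt\kappa)$, so it contributes $O(\kappa)$ to this trace. By \eqref{eq:actor},
\[
\tr(A+BK_2)\le N\big(-5\delta2^\kappa+O(\kappa)\big).
\]
The matrix has $6N$ eigenvalues, so its spectral radius is at least $\frac56\delta2^\kappa-O(\kappa)$. This proves claim 4. \qed

\end{document}
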